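\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\haar}{\mathsf{h}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Fundamental limits of learnability for arbitrary targets\\ in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of feature learning with Gaussian covariates is largely a theory of multi-index targets, which depend on a bounded number of directions. We show that this structure need not be assumed: rotation symmetry imposes it on every target, at every sample size. Let $a_p(f)$ be the squared distance from a target $f$ on $\R^d$ to the functions of $p$ linear features and the norm. (i) For every square-integrable $f$, the best error of a rotation-equivariant learner, averaged over sample sizes below $n$, is at least a universal constant times $\min_p\{a_p(f)+\Delta pd/n\}$, where $\Delta$ is the noise variance. For bounded Lipschitz targets and constant noise this is attained up to a logarithm. (ii) Any $n$ samples of any classification target can be coupled with $n$ samples of a model with $O(n/d)$ indices, by changing a small fraction of the labels or by perturbing the design slightly in operator norm. (iii) When $n=\alpha d$, the weak recovery threshold $\alpha_c$ found by Troiani et al.\ for multi-index models extends to arbitrary classification targets, as the exact threshold of spectral methods. All three results rest on one inequality, valid in every representation of $\SO(d)$: a vector that is nearly fixed by a set of rotations of measure $e^{-rd}$ is nearly fixed by a subgroup $\SO(d-O(r))$.
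\end{abstract}

\section{Introduction}

Much of what is known about how neural networks find features comes from the multi-index model
\begin{equation}\label{eq:mim}
y=g(Wx),\qquad x\sim\mathcal N(0,I_d),\qquad W\in\R^{p\times d},
\end{equation}
where $p$ and the possibly random link $g$ stay fixed as $d$ grows. With $n=\alpha d$ samples, its statistical limits are given by replica formulas \cite{Barbier,Aubin}. Troiani et al.\ \cite{Troiani} used approximate message passing (AMP) to sort its directions into trivial, easy and hard ones, and computed the threshold $\alpha_c$ at which the easy ones emerge. Spectral methods are now known to reach that threshold \cite{Defilippis25,Kovacevic,KMP}.

The model is meant as a benchmark for learning in general, so one would like to know how much it leaves out. A wide or deep teacher depends on all $d$ directions, and may do so in a way that changes with $d$. Can a fully connected network exploit some structure in such a target that has nothing to do with a low-dimensional subspace? How many samples does a given target need?

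We answer both questions for Gaussian covariates. Subspaces are the only structure that a rotation-equivariant learner can exploit, and each direction costs about $d$ nats of information. The learning curve of a target $f$ is therefore set by how well multi-index functions approximate it:
\begin{equation}\label{eq:law}
\text{optimal error with $n$ samples}\ \approx\ \min_{p\ge0}\Big\{a_p(f)+\Delta\,\frac{pd}{n}\Big\}.
\end{equation}
The upper bound in \eqref{eq:law} comes from fitting a $p$-index model. The substance is that nothing else does better, whatever $f$ is. Our {\bf main contributions} are the following.
\begin{itemize}[leftmargin=*]
\item We prove a structure theorem for small sets of rotations (Theorem~\ref{thm:main}). Its constants depend neither on the dimension nor on the representation, so it needs no bound on the degree or the smoothness of the target. It implies that $I$ nats of information are worth $O(I/d)$ directions (Corollary~\ref{cor:info}).
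\item We prove \eqref{eq:law} for the error averaged over sample sizes, up to a logarithm (Theorem~\ref{thm:curve}). A second lower bound holds at each fixed $n$. It shows that a profile $a_p\asymp p^{-s}$ forces the scaling exponent $s/(s+1)$, whichever function produces the profile.
\item We show that the data themselves are close to multi-index data with $O(n/d)$ indices, throughout the range $n\ll d^2$ (Theorem~\ref{thm:equiv}). The rest of the target acts as independent label noise.
\item We deduce a formula for the weak recovery threshold of an arbitrary classification target. A polynomial-time spectral method succeeds above it, and no spectral matrix has an outlier below it (Theorem~\ref{thm:alpha}).
\end{itemize}

\paragraph{Further related work ---}
Rotation symmetry has been used for lower bounds since Ng \cite{Ng}. Li, Zhang and Arora \cite{LZA} gave a quadratic target on which equivariant learners need $\Omega(d^2)$ samples, and Abbe and Boix-Adser\`a \cite{AB} studied the cost of symmetry for noisy gradient descent. Theorem~\ref{thm:curve} gives a lower bound for every target and every equivariant learner, together with an upper bound of the same form.

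Cui, Krzakala and Zdeborov\'a \cite{Cui} conjectured that random deep networks of extensive width reduce to a single-index model when $n\propto d$. Camilli et al.\ \cite{Camilli} proved this for $n=o(d^{3/2})$, for Gaussian weights and smooth odd activations, and identified the resulting link. Theorem~\ref{thm:equiv} is a reduction of this kind with no architecture and no random weights. Optimal scaling laws were derived for hierarchical multi-index models of fixed width in \cite{Defilippis26} and studied at extensive width in \cite{NB}. For fixed links, computational limits beyond the proportional regime are treated in \cite{DLB}.

The closest predecessor of Theorem~\ref{thm:main} is due to Ellis, Kindler, Lifshitz and Minzer \cite[Theorem 2.1]{EKLM}. They show that averaging over a symmetric set of measure $e^{-b}$ in $\SO(d)$ has nontrivial spectrum of size $O(\sqrt{b/d})$ when $b\le cd$. This is the range in which no direction can be learned, and we treat all larger $b$. Bogolyubov-type theorems in the same spirit are known for symmetric and finite linear groups \cite{KL,EKL}, and from that line of work we take the passage to a ``global'' set by density increment. We also use a spectral slicing trick of Connes \cite{Connes}, the sampling argument of Croot and Sisask \cite{CS}, the entropy bounds of Yang and Barron \cite{YB}, and Marton's sequential coupling \cite{Marton}. Growing a subspace by energy increments is the usual mechanism of regularity lemmas, and appears for multi-index learning in \cite{DIKZ}. The main new ingredient is a uniform spectral gap for global sets of rotations (Proposition~\ref{prop:gap}).

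\section{Settings and definitions}

Throughout, $c,C,d_0$ are positive universal constants whose values may change from line to line. We write $\gamma=\mathcal N(0,I_d)$, and $\haar$ for the Haar probability measure on $\SO(d)$. Rotations act on $L^2(\gamma)$ by $(Of)(x)=f(O^\top x)$.

\begin{definition}[Equivariant learner]
A learner is a possibly randomized map from data $(x_i,y_i)_{i\le n}$ to a function $\hat f$. It is \emph{equivariant} if, for each $O\in\SO(d)$, its output on $(Ox_i,y_i)_{i\le n}$ has the law of $O\hat f$.
\end{definition}

Gradient descent (GD), full-batch or stochastic, is equivariant on any network whose input enters through a fully connected layer with i.i.d.\ centered Gaussian initialization. So are inner-product kernel methods and AMP with a Gaussian prior. An equivariant learner has the same error on $f$ as on $Of$. We therefore study the target $Of$ with $O\sim\haar$ unknown and $f$ known. Lower bounds for this problem hold for all equivariant learners on the \emph{fixed} target $f$. Conversely, the posterior mean is itself equivariant.

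For a subspace $U\subseteq\R^d$, let $G_U\cong\SO(U^\perp)$ be the group of rotations that fix $U$ pointwise, with Haar measure $\haar_U$. A \emph{representation} is a real Hilbert space $\cH$ on which $\SO(d)$ acts continuously by linear isometries.

\begin{definition}[Index profile]
Let $\Pi_U=\int O\,d\haar_U(O)$ be the orthogonal projection of $\cH$ onto the $G_U$-invariant vectors. For $f\in\cH$ and real $p\ge0$, set
\[
a_p(f)=\min_{\dim U\le p}\norm{f-\Pi_Uf}^2 .
\]
\end{definition}

The minimum is attained by compactness. The map $f\mapsto a_p(f)^{1/2}$ is $1$-Lipschitz and rotation invariant. In $L^2(\gamma)$, when $\dim U\le d-2$, the function $\Pi_Uf$ is the conditional expectation of $f$ given the projection of $x$ on $U$ and the norm $\norm x$. Thus $a_p(f)$ is the error of the best model \eqref{eq:mim} whose link may also read $\norm x$. The norm has to be included, since no rotation hides it.

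\section{The price of a direction ($d$ nats)}

A random rotation nearly fixes one given direction with probability $e^{-\Theta(d)}$. It therefore nearly fixes a regular function of $p$ directions with probability about $e^{-pd}$. Our main theorem says that this is the only way for such an event to be that likely.

\begin{theorem}\label{thm:main}
Let $\cH$ be any representation of $\SO(d)$, let $g,v\in\cH$, $\eta>0$ and $b\ge1$. Then
\[
\haar\{O:\norm{Og-v}\le\eta\}\ge e^{-b}\qquad\Longrightarrow\qquad a_{Cb/d}(g)\le C\eta^2 .
\]
\end{theorem}

Concentration of measure gives statements of this type for polynomials, with constants that deteriorate with the degree. Truncating the degree does not help, because $b$ nats suffice to align a single-index function of frequency exponential in $b/d$. Our proof (Appendix~\ref{app:main}) avoids the degree altogether. It encodes the response of $g$ to infinitesimal rotations in a tensor of order four, applies concentration to that tensor, and transfers the result back to $g$ with a Brownian motion on the group.

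\begin{corollary}\label{cor:info}
Let $f\in\cH$ and $O\sim\haar$. Let $\cD$ be any observation with mutual information $I(O;\cD)\le I$, and $\hat f=\hat f(\cD)$ any estimator of $Of$. Then
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\E\norm{Of-\hat f}^2\ge c\,a_{C(I+1)/d}(f)$;
\item for every $p>0$, $\ \big(\E\norm{Of-\hat f}^2\big)^{1/2}\ge a_p(f)^{1/2}-C\norm f\sqrt{(I+1)/(pd)}$.
\end{enumerate}
\end{corollary}

\paragraph{Remarks on GD ---}
Binary labels carry $I\le n\log2$ nats, even without noise. By part (i), for every $f:\R^d\to\{\pm1\}$, a fully connected network trained by GD as above on $n$ samples has expected test error at least $c\,a_{Cn/d}(f)$. Depth, width and training time play no role. In particular, a target that is learned to vanishing error from $o(d^2)$ samples is asymptotically a function of $o(d)$ directions and the norm.

\section{Learning curves (all $n$)}

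Let $\cD_n$ consist of $n$ samples
\[
y_i=(Of)(x_i)+\sqrt\Delta\,\xi_i,\qquad x_i\sim\gamma,\quad \xi_i\sim\mathcal N(0,1),
\]
with $\Delta>0$ and with $O$, the $x_i$ and the $\xi_i$ independent. The optimal error, its running average and the multi-index benchmark are
\[
R_n=\E\norm{Of-\E[Of\mid\cD_n]}^2,\qquad \bar R_n=\frac1n\sum_{k=0}^{n-1}R_k,\qquad
\Phi_n=\min_{p\in\{0,1,2,\dots\}}\Big\{a_p(f)+\Delta\frac{pd}n\Big\}.
\]
Since $R_k$ is non-increasing, $R_n\le\bar R_n$. The average $\bar R_n$ is the optimal error per round in online prediction.

\begin{theorem}\label{thm:curve}
There is a universal $c_0>0$ such that the following holds for all $d\ge d_0$, $n\ge1$, $\Delta>0$ and $f\in L^2(\gamma)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\bar R_n\ge c\,\Phi_n$.
\item If an integer $p_*\le d/2$ minimizes $a_p(f)+c_0\Delta pd/n$ over all integers $p\geq 0$, then $R_n\ge\frac34\,a_{p_*}(f)$.
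\item If $|f|\le B$ and $f$ is $\Lambda$-Lipschitz, then
$R_n\le\bar R_n\le C\,(1+B^2/\Delta)\,\log(2+n\Lambda^2/\Delta)\,\Phi_n$.
\end{enumerate}
\end{theorem}

For bounded targets the proof also shows that $I(O;\cD_n)$, the quantity that the replica method computes, lies between $n\bar R_n/(2\Delta+2B^2)$ and $n\bar R_n/(2\Delta)$. So the index profile determines it to the same accuracy.

\begin{corollary}[Scaling laws]\label{cor:scaling}
Suppose that $d\ge d_0$ and $A^{-1}(1+p)^{-s}\le a_p(f)\le A(1+p)^{-s}$ for all integers $0\le p\le k$, where $s>0$ and $k\le d/2$. There is $c'=c'(A,s)>0$ such that
\[
R_n\ge c'\,(\Delta d/n)^{s/(s+1)}\qquad\text{whenever}\qquad \Delta d\le n\le c'\Delta d\,k^{s+1}.
\]
For bounded Lipschitz $f$ this is attained up to the factor in Theorem~\ref{thm:curve}(iii) and a constant depending on $A,s$.
\end{corollary}

As an illustration, take the two-layer network $f(x)=\sum_{j\le d}b_j\varphi(x_j)$, where $b_1\ge b_2\ge\dots\ge0$ and $\varphi$ is odd, non-linear and of unit $L^2$ norm. Appendix~\ref{app:examples} computes its profile.
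\begin{enumerate}[leftmargin=*]
\item For a {\bf committee} of growing width $k\le d$, with $b_j=k^{-1/2}$ for $j\le k$ and constant noise, only a vanishing fraction of the non-linear part of $f$ can be learned from $o(kd)$ samples. At extensive width this covers all $n=o(d^2)$.
\item For {\bf power-law weights} $b_j^2=j^{-1-s}$, Corollary~\ref{cor:scaling} applies with $k$ proportional to $d$. Its lower bound holds from $n\asymp\Delta d$ up to $n\asymp\Delta d^{s+2}$. At constant noise it is tight up to a logarithm when $s>1$ and $\varphi$ is bounded and Lipschitz.
\end{enumerate}

\section{The equivalent multi-index model ($p\asymp n/d$)}

To transfer results about algorithms, we need to compare the data sets and not only their optimal errors. Let the labels take $q\ge2$ values. A target is now any measurable map $f$ from $\R^d$ to the probability vectors in $\R^q$, viewed as an element of $L^2(\gamma;\R^q)$. Deterministic labels are allowed. The \emph{true data} $(X,y)$ have rows $x_i\sim\gamma$ and labels $y_i\sim(Of)(x_i)$. The \emph{$U$-index data} $(X',y')$ have rows $x_i'\sim\gamma$ and labels $y'_i\sim(O\Pi_Uf)(x_i')$. The second model depends on $O$ only through its restriction $W=O|_U$, which plays the role of the weights in \eqref{eq:mim}.

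\begin{theorem}\label{thm:equiv}
Let $d\ge d_0$, $n\ge1$, $0<p\le d/4$ and $\varepsilon=(n/(pd))^{1/4}$. For every target $f$ and every subspace $U_0$ of dimension at most $p$, there is a subspace $U\supseteq U_0$ of dimension at most $2p$ with the following properties, where $C_q$ depends only on $q$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\KL\big(\mathrm{Law}(W,X,y)\,\big\|\,\mathrm{Law}(W,X',y')\big)\le C_q\,\varepsilon n$.
\item There is a coupling with the same $W$, with $X=X'$, and with $\E\,\#\{i:y_i\ne y_i'\}\le C_q\,\varepsilon n$.
\item There is a coupling with the same $W$, with $y=y'$, and with $\E\norm{X-X'}_F^2\le C_q\,\varepsilon n$.
\end{enumerate}
\end{theorem}

The target $f$ need not be close to $\Pi_Uf$. The theorem says that their difference, which may be a deterministic function of $x$, behaves like fresh noise over the whole sample. Note also the scale in (iii). One has $\norm X_F^2\approx nd$ and $\norm X_\op^2\gtrsim n$, so for small $\varepsilon$ the perturbation is negligible even in operator norm.

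\section{Phase transitions for arbitrary targets ($n=\alpha d$)}

Consider a sequence of targets $f_d$ with $q$ labels. For the unrotated target, define
\[
\Gamma_d(y)=\E[xx^\top\mid y]-I_d,\qquad \Xi_d=\E_y\big[\Gamma_d(y)^2\big].
\]
One always has $\operatorname{tr}\Xi_d\le2q$ (Appendix~\ref{app:alpha}). For the analysis, we use coordinates in which $\Xi_d$ is diagonal with non-increasing entries. The methods below are equivariant and do not use these coordinates.

\begin{assumption}\label{ass}
The law $\pi$ of the label has full support and does not depend on $d$. Each entry of each matrix $\Gamma_d(y)$ converges as $d\to\infty$.
\end{assumption}

The second condition always holds along a subsequence. Under Assumption~\ref{ass} the limit
\begin{equation}\label{eq:alphac}
\frac1{\alpha_c}=\lim_{d\to\infty}\big\|\E_y[\Gamma_d(y)\otimes\Gamma_d(y)]\big\|_\op
\end{equation}
exists. For a multi-index model with no trivial subspace, \eqref{eq:alphac} is the AMP threshold of \cite{Troiani}. A \emph{spectral method} fixes a non-zero map $T$ from labels to symmetric $\ell\times\ell$ matrices, and computes a unit leading eigenvector $\psi\in\R^\ell\otimes\R^d$ of
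\[
M=\frac1n\sum_{i=1}^nT(y_i)\otimes x_ix_i^\top .
\]
Let $\lambda_+=\lambda_+(T,\pi,\alpha)$ be the upper edge of the limiting spectrum of $M$ when the labels are independent of the covariates. Let $E_d$ be the span of the eigenvectors of $\Xi_d$ with eigenvalue above $1/(2\alpha)$. Its dimension is at most $4q\alpha$.

\begin{theorem}\label{thm:alpha}
Let Assumption~\ref{ass} hold and let $n/d\to\alpha\in(0,\infty)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\alpha<\alpha_c$, then $\lambda_{\max}(M)\to\lambda_+$ in probability, for every $\ell$ and $T$.
\item If $\alpha>\alpha_c$, there are $\ell$, $T$ and $\kappa>0$, independent of $d$, such that with probability tending to one $\lambda_{\max}(M)\ge\lambda_++\kappa$ and the projection of $\psi$ on $\R^\ell\otimes E_d$ has norm at least $\kappa$. Thus weak recovery of $E_d$ is achieved in polynomial time, without side information.
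\end{enumerate}
\end{theorem}

For a fixed link this is the theorem of Krzakala, Mergny and Piccolo \cite{KMP}, which we use as an input. In their setting all but finitely many coordinates of $x$ are independent of the label. Here the label may depend on all of them in any way, and Theorem~\ref{thm:equiv}(iii) restores the independence.

\paragraph{Final remarks ---}
Three limitations should be kept in mind. The estimator behind Theorem~\ref{thm:curve}(iii) knows $f$ up to rotation and need not be efficient. The lower bound $c\,\Phi_n$ is proved for the averaged error; at a single $n$ we obtain the approximation term only, which suffices for power laws. Finally, Theorem~\ref{thm:alpha}(i) concerns spectral methods, and we do not prove hardness for all efficient algorithms.

\newpage
\appendix
\section*{\huge Supplemental material}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

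We use two classical facts.
\begin{itemize}[leftmargin=*]
\item \emph{Concentration} \cite[Chapter 5]{Meckes}. There is a universal $c_1>0$ such that, for $m\ge3$ and every $F:\SO(m)\to\R$ that is $1$-Lipschitz in Frobenius norm,
\begin{equation}\label{eq:conc}
\haar(F\ge\E_\haar F+u)\le e^{-c_1mu^2}\qquad(u\ge0).
\end{equation}
\item \emph{The Araki--Yamagami inequality} \cite{AY}. For linear maps $A,A'$ between two Euclidean spaces, with $|A|=(A^\top A)^{1/2}$,
\begin{equation}\label{eq:AY}
\big\||A|-|A'|\big\|_F\le\sqrt2\,\norm{A-A'}_F .
\end{equation}
\end{itemize}

\subsection{A spectral gap for spread measures}

In this subsection the group is $\SO(m)$, and $\Pi$ is the projection onto its invariant vectors. A probability measure $\nu$ on $\SO(m)$ is \emph{$\delta$-spread} if
\[
\nu(E)\le e^{\delta m\dim V}\,\haar(E)
\]
for every non-zero subspace $V\subseteq\R^m$ and every Borel set $E$ with $EG_V=E$. Taking $V=\R^m$ gives $\nu\le e^{\delta m^2}\haar$. Left translates of a $\delta$-spread measure are $\delta$-spread.

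\begin{proposition}\label{prop:gap}
There are universal $\delta_0,\eta_0,m_0>0$ such that, for $m\ge m_0$, every $\delta_0$-spread $\nu$ and every vector $g$ in any representation of $\SO(m)$,
\[
\E_\nu\norm{Og-g}^2\ge\eta_0^2\,\norm{g-\Pi g}^2 .
\]
\end{proposition}

We first treat matrices, then tensors of order four, and then the general case. In the two lemmas, $\nu$ is $\delta$-spread with $\delta\le c_1/60$, and $m$ exceeds a universal constant.

\begin{lemma}\label{lem:matrix}
Let $S$ be a positive semidefinite $m\times m$ matrix with eigenvalues $s_i$ and $\norm S_F=1$. Then
\[
\sum_{i:\,s_i^2>4/m}s_i^2\le24\,\E_\nu\norm{OSO^\top-S}_F .
\]
\end{lemma}

\begin{proof}
Let $P$ be an orthogonal projection of rank $j$, where $1\le j\le m/2$. The function $F(O)=\norm{POP}_F$ is $1$-Lipschitz, and $\E_\haar F^2=j^2/m\le j/2$. By \eqref{eq:conc}, $\haar(F\ge0.9\sqrt j)\le e^{-c_1mj/30}$. This event is invariant under right multiplication by $G_V$, where $V$ is the range of $P$. Its $\nu$-measure is therefore at most $e^{-c_1mj/60}\le1/2$. Since $\norm{OPO^\top-P}_F^2=2j-2F(O)^2$, we get
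\begin{equation}\label{eq:proj}
\E_\nu\norm{OPO^\top-P}_F^2\ge j/6 .
\end{equation}
Let $u_i$ be orthonormal eigenvectors of $S$, and let $P_t$ project onto those with $s_i^2>t$. For every $O$, Cauchy--Schwarz gives
\[
\int_0^\infty\norm{OP_tO^\top-P_t}_F^2\,dt=\sum_{i,k}|s_i^2-s_k^2|\,\langle u_i,Ou_k\rangle^2
\le\norm{OSO^\top-S}_F\,\norm{OSO^\top+S}_F ,
\]
and the last factor is at most $2$. For $t\ge2/m$ the rank of $P_t$ is at most $m/2$. Integrating \eqref{eq:proj} over these $t$ yields $\sum_i(s_i^2-2/m)_+\le12\,\E_\nu\norm{OSO^\top-S}_F$. Finally, $s_i^2\le2(s_i^2-2/m)$ when $s_i^2>4/m$.
\end{proof}

\begin{lemma}\label{lem:tensor}
Let $t\in(\R^m)^{\otimes4}$ be a unit tensor with $\E_\nu\norm{Ot-t}\le\eta\le1$. Then
\[
\norm{t-\Pi t}^2\le C\big(\sqrt\eta+\sqrt\delta+1/m\big).
\]
\end{lemma}

\begin{proof}
For $i\le4$, let $t_{(i)}:\R^m\to(\R^m)^{\otimes3}$ be the flattening of $t$ along mode $i$. Then $(Ot)_{(i)}=O^{\otimes3}t_{(i)}O^\top$, so $|(Ot)_{(i)}|=O|t_{(i)}|O^\top$. Let $P_i$ project onto the eigenvectors of $|t_{(i)}|$ with eigenvalue at most $2/\sqrt m$. By \eqref{eq:AY} and Lemma~\ref{lem:matrix}, the tensor $t'=(P_1\otimes\dots\otimes P_4)t$ satisfies
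\[
\norm{t-t'}^2\le\sum_{i=1}^4\norm{t_{(i)}(I-P_i)}_F^2\le C\eta .
\]
All four flattenings of $t'$ have operator norm at most $2/\sqrt m$. Changing $O$ in one mode at a time shows that $F(O)=\langle t,Ot'\rangle$ is $(8/\sqrt m)$-Lipschitz. Its Haar mean is $\langle\Pi t,t'\rangle\le\norm{\Pi t}$. Hence, by \eqref{eq:conc},
\[
\nu\big(F\ge\norm{\Pi t}+u\big)\le\exp\big(\delta m^2-c_1m^2u^2/64\big),
\]
which is below $1/2$ for $u=C(\sqrt\delta+1/m)$. On the other hand, with $\nu$-probability at least $1/2$ we have $\norm{Ot-t}\le2\eta$, and then $F\ge1-C\sqrt\eta$. So $1-\norm{\Pi t}\le C\sqrt\eta+u$. We conclude with $\norm{t-\Pi t}^2=1-\norm{\Pi t}^2\le2(1-\norm{\Pi t})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Every representation is an orthogonal sum of finite-dimensional irreducible ones, and both sides of the inequality add over such a sum. So let $\cH$ be irreducible and non-trivial, let $\norm g=1$, and suppose for a contradiction that $\E_\nu\norm{Og-g}^2<\eta_0^2$.

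\emph{Step 1: $g$ is about equally sensitive to most infinitesimal rotations.}
Let $\mathfrak g$ be the space of antisymmetric $m\times m$ matrices with the Frobenius inner product, and $N=m(m-1)/2$ its dimension. Each $A\in\mathfrak g$ acts on $\cH$ as an antisymmetric operator, which we also call $A$; products such as $A^2$ are taken in $\cH$. For an orthonormal basis $(A_a)$ of $\mathfrak g$, the Casimir operator $-\sum_aA_a^2$ is symmetric, does not depend on the basis, and commutes with the group. It therefore equals $\lambda I$, and $\lambda>0$ because $\cH$ is non-trivial and $\SO(m)$ is connected.

For $w\in\cH$ define $D_w:\mathfrak g\to\cH$ by $D_w(A)=Aw/\sqrt\lambda$. The map $w\mapsto D_w$ is linear, and $\norm{D_w}_F=\norm w$. Also $D_{Ow}=O\,D_w\,\mathrm{Ad}_O^{-1}$, so $|D_{Ow}|=\mathrm{Ad}_O|D_w|\mathrm{Ad}_O^{-1}$. Regard $t=|D_g|$ as a unit tensor in $\mathfrak g\otimes\mathfrak g\subset(\R^m)^{\otimes4}$. Then $Ot=|D_{Og}|$, and \eqref{eq:AY} gives $\E_\nu\norm{Ot-t}\le\sqrt2\,\eta_0$. By Lemma~\ref{lem:tensor}, if $\eta_0,\delta_0$ are small and $m_0$ is large, then
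\[
\norm{t-\Pi t}\le\theta:=1/20 .
\]
The adjoint representation is irreducible for $m\ge5$. So the symmetric operator $\Pi t$ equals $\bar\tau I$ for a scalar $\bar\tau\le1/\sqrt N$.

Now take $(A_a)$ to be an eigenbasis of $t$, with eigenvalues $\tau_a\ge0$. The vectors $A_ag$ are then pairwise orthogonal, with $\norm{A_ag}^2=\lambda\tau_a^2$. Put $\cA=\{a:\tau_a\le2/\sqrt N\}$. Outside $\cA$ we have $\tau_a\le2(\tau_a-\bar\tau)$, so $\sum_{a\notin\cA}\tau_a^2\le4\theta^2$. The operator $L=-\sum_{a\notin\cA}A_a^2$ satisfies $0\preceq L\preceq\lambda I$. Therefore
\begin{equation}\label{eq:L}
\norm{Lg}^2\le\lambda\langle g,Lg\rangle\le4\theta^2\lambda^2 .
\end{equation}

\emph{Step 2: a diffusion moves $g$ with overwhelming probability.}
Let $O_s$ solve the Stratonovich equation $dO_s=\sum_{a\in\cA}O_sA_a\circ d\beta^a_s$ on $\SO(m)$, with $O_0=I$ and independent standard Brownian motions $\beta^a$. Set $\phi_s=\langle g,O_sg\rangle$. Since $\sum_{a\in\cA}A_a^2=L-\lambda I$, It\^o's formula gives
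\[
d\phi_s=-\tfrac\lambda2\phi_s\,ds+\tfrac12\langle g,O_sLg\rangle\,ds+dZ_s,\qquad
dZ_s=\sum_{a\in\cA}\langle O_s^{-1}g,A_ag\rangle\,d\beta_s^a .
\]
By \eqref{eq:L}, the second drift term is at most $\theta\lambda$ in absolute value. By Bessel's inequality, $d\langle Z\rangle_s\le(4\lambda/N)\,ds$. At time $s_*=2/\lambda$ we obtain
\[
\phi_{s_*}\le e^{-1}+2\theta+\int_0^{s_*}e^{-\lambda(s_*-s)/2}\,dZ_s .
\]
Here $e^{-1}+2\theta<1/2$, and the stochastic integral has quadratic variation at most $8/N$. The exponential martingale inequality yields
\begin{equation}\label{eq:moves}
\Prob(\phi_{s_*}\ge3/4)\le e^{-N/256}.
\end{equation}
The Casimir eigenvalue $\lambda$ has dropped out of this bound.

\emph{Step 3: the same diffusion often returns.}
Let $E=\{O:\norm{Og-g}\le2\eta_0\}$. Then $\nu(E)\ge1/2$, so $\haar(E)\ge\frac12e^{-\delta_0m^2}$. Consider the operator $(QF)(R)=\E F(RO_{s_*})$ on $L^2(\haar)$. On each irreducible component of the right regular representation it equals $\exp(\frac{s_*}2\sum_{a\in\cA}A_a^2)$. So it is symmetric and positive semidefinite, and it fixes constants. For $R\sim\haar$ independent of the diffusion, it follows that
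\[
\Prob(R\in E,\ RO_{s_*}\in E)=\langle\mathbf 1_E,Q\mathbf 1_E\rangle\ge\haar(E)^2\ge\tfrac14e^{-2\delta_0m^2}.
\]
On this event $\norm{O_{s_*}g-g}=\norm{RO_{s_*}g-Rg}\le4\eta_0$, so $\phi_{s_*}\ge1-8\eta_0^2\ge3/4$ for small $\eta_0$. This contradicts \eqref{eq:moves} once $\delta_0\le1/2000$ and $m_0$ is large.
\end{proof}

\subsection{Density increment}

Let $S=\{O:\norm{Og-v}\le\eta\}$. If $d<2m_0$ or $b\ge\delta_0d^2/4$, then $Cb/d\ge d$ for a large enough $C$, and the claim holds because $a_d=0$. Assume neither is the case.

For a subspace $U$ and $R\in\SO(d)$, let $w(U,R)=\haar_U\{O:RO\in S\}$. Call $(U,R)$ \emph{admissible} if
\[
w(U,R)\ge\exp\big(-b+\tfrac12\delta_0\,d\dim U\big).
\]
The pair $(\{0\},I)$ is admissible. Choose an admissible pair with $\dim U$ maximal. Since $w\le1$, we have $\dim U\le2b/(\delta_0d)\le d/2$. Thus $m=d-\dim U\ge d/2\ge m_0$.

Let $\nu_0$ be $\haar_U$ conditioned on $S'=\{O\in G_U:RO\in S\}$. Let $V\subseteq U^\perp$ have dimension $j\ge1$, and let $E\subseteq G_U$ be a Borel set with $EG_{U+V}=E$. No pair $(U+V,RR')$ is admissible, so
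\[
\nu_0(E)=\frac1{w(U,R)}\int_Ew(U+V,RR')\,d\haar_U(R')\le e^{\delta_0dj/2}\,\haar_U(E)\le e^{\delta_0mj}\,\haar_U(E).
\]
Hence $\nu_0$ is $\delta_0$-spread on $G_U\cong\SO(m)$. Fix $O_1\in S'$. The law of $O_1^{-1}O_2$ with $O_2\sim\nu_0$ is also $\delta_0$-spread, and
\[
\norm{O_1^{-1}O_2g-g}=\norm{RO_2g-RO_1g}\le2\eta .
\]
Proposition~\ref{prop:gap}, applied to the action of $G_U$ on $\cH$, gives $\norm{g-\Pi_Ug}\le2\eta/\eta_0$. \qed

\section{From small balls to information}\label{app:info}

For probability measures $P,Q$ and an event $E$, data processing gives $P(E)\log(1/Q(E))\le\KL(P\|Q)+\log2$. In particular,
\begin{equation}\label{eq:ent}
P(E)\ge1/2\quad\Longrightarrow\quad Q(E)\ge e^{-2\KL(P\|Q)-2}.
\end{equation}
For a probability measure $\mu$ on rotations, write $\mu f=\int Of\,d\mu(O)$.

\begin{lemma}\label{lem:CS}
If $K=\KL(\mu\|\haar)$ and $p>0$, then $a_p(\mu f)\le C\norm f^2(K+1)/(pd)$.
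\end{lemma}

\begin{proof}
Normalize $\norm f=1$, put $g=\mu f$, and let $k\ge1$ be an integer. If $O_1,\dots,O_k$ are i.i.d.\ with law $\mu$, then $\E\norm{k^{-1}\sum_lO_lf-g}^2\le1/k$. So the event $\norm{k^{-1}\sum_lO_lf-g}\le\sqrt{2/k}$ has probability at least $1/2$. By \eqref{eq:ent}, its probability under $\haar^{\otimes k}$ is at least $e^{-b}$, where $b=2k(K+1)$.

The measure $\haar^{\otimes k}$ is unchanged if all the $O_l$ are multiplied on the left by one independent $R\sim\haar$. By Fubini's theorem, some $v=k^{-1}\sum_lO_lf$ satisfies $\haar\{R:\norm{Rv-g}\le\sqrt{2/k}\}\ge e^{-b}$. Replacing $R$ by $R^{-1}$ and applying Theorem~\ref{thm:main}, we get $a_{Cb/d}(g)\le2C/k$. Take $k=\lfloor pd/(2C(K+1))\rfloor$. If this is zero, the claim follows from $a_p(g)\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:info}]
(i) Let $\eta^2>2\,\E\norm{Of-\hat f}^2$. The event $\norm{Of-\hat f}\le\eta$ has probability at least $1/2$. By \eqref{eq:ent}, it has probability at least $e^{-2I-2}$ when $O$ and $\cD$ are independent. So some value $v$ of $\hat f$ satisfies the hypothesis of Theorem~\ref{thm:main} with $g=f$ and $b=2I+2$.

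(ii) We may take $\hat f=\mu f$, where $\mu$ is the posterior of $O$. It satisfies $\E\,\KL(\mu\|\haar)\le I$. We have $a_p(f)^{1/2}\le\norm{Of-\mu f}+a_p(\mu f)^{1/2}$. Take $L^2$ norms and apply Lemma~\ref{lem:CS}.
\end{proof}

We will also need a conditional version. Fix $U$ with $\dim U\le d/2$ and let $W=O|_U$. Write $O=O_WR$, where $O_W$ is a measurably chosen rotation that extends $W$, and $R\sim\haar_U$ is independent of $W$. Then $O\Pi_Uf=O_W\Pi_Uf=\E[Of\mid W]$. For $j>0$, define the largest gain from $j$ further directions:
\[
e_j(U)=\max_{V\subseteq U^\perp,\ \dim V\le j}\big(\norm{\Pi_{U+V}f}^2-\norm{\Pi_Uf}^2\big).
\]

\begin{lemma}\label{lem:cond}
If $I(O;\cD\mid W)\le I$, then for every $j>0$,
\[
\Big(\E\big\|\E[Of\mid W,\cD]-O\Pi_Uf\big\|^2\Big)^{1/2}\le\sqrt{e_j(U)}+C\norm{f-\Pi_Uf}\sqrt{\frac{I+1}{jd}} .
\]
\end{lemma}

\begin{proof}
Let $h=f-\Pi_Uf$, and let $\mu$ be the law of $R$ given $(W,\cD)$. The norm on the left equals $\norm{\mu h}$, and $K=\KL(\mu\|\haar_U)$ has mean at most $I$. Lemma~\ref{lem:CS} for the group $G_U$ provides $V\subseteq U^\perp$ with $\dim V\le j$ and
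\[
\norm{\mu h-\Pi_{U+V}\mu h}^2\le C\norm h^2(K+1)/(jd).
\]
For each $R\in G_U$ we have $\norm{\Pi_{U+V}Rh}^2=\norm{\Pi_{U+R^{-1}V}h}^2\le e_j(U)$. Hence $\norm{\Pi_{U+V}\mu h}\le\sqrt{e_j(U)}$. Add the two bounds and take $L^2$ norms.
\end{proof}

\section{Proofs for the learning curves}

\subsection{Proof of Theorem~\ref{thm:curve}}

Let $I_n=I(O;\cD_n)$ and $g_k=\E[Of\mid\cD_k]$. Let $Q_k(\cdot\mid x)$ be the posterior predictive law of a new label, whose mean is $g_k(x)$. By the chain rule,
\[
I_n=\sum_{k<n}\E\,\KL\big(\mathcal N(Of(x),\Delta)\,\big\|\,Q_k(\cdot\mid x)\big).
\]
Replacing $Q_k$ by $\mathcal N(g_k(x),\Delta)$ can only increase each term. Therefore
\begin{equation}\label{eq:Iup}
I_n\le n\bar R_n/(2\Delta).
\end{equation}

\emph{Part (i).} Corollary~\ref{cor:info}(i) gives $a_p(f)\le CR_n\le C\bar R_n$ for $p=\lfloor C(I_n+1)/d\rfloor$. If $p=0$ we are done. Otherwise $I_n\ge1$, provided $d_0$ is large. Then $pd\le2CI_n$, and \eqref{eq:Iup} gives $\Delta pd/n\le C\bar R_n$.

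\emph{Part (ii).} Let $\tau=c_0\Delta d/n$ and $a=a_{p_*}(f)$, and let $U$ attain $a$. Minimality of $p_*$ gives $e_j(U)\le\tau\lfloor j\rfloor$. Reveal $W=O|_U$ to the learner, which can only lower the error. Comparing the data with those of the regression function $O_W\Pi_Uf$ shows that
\[
I(O;\cD_n\mid W)\le I:=\frac{na}{2\Delta}=\frac{c_0\,d\,a}{2\tau}.
\]
Take $j=\max\{1/2,\,a/(16\tau)\}$. Then $e_j(U)\le a/16$ and $(I+1)/(jd)\le8c_0+2/d$. For small $c_0$ and large $d_0$, Lemma~\ref{lem:cond} gives $\E\norm{\E[Of\mid W,\cD_n]-O\Pi_Uf}^2\le a/4$. Since $\norm{Of-O\Pi_Uf}^2=a$, Pythagoras' theorem yields $R_n\ge3a/4$.

\emph{Part (iii).} By Hoeffding's lemma, $Q_k(\cdot\mid x)$ is sub-Gaussian with variance proxy $\Delta+B^2$. The Donsker--Varadhan formula with linear test functions then bounds the $k$th term of $I_n$ below by $R_k/(2\Delta+2B^2)$. So
\begin{equation}\label{eq:Ilow}
\bar R_n\le2(\Delta+B^2)I_n/n .
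\end{equation}
Let $U$, of dimension $p$, attain $\Phi_n$. If $p=d-1$, enlarge $U$ to $\R^d$, which costs at most a factor $2$. The function $\Pi_Uf$ is an average of $\Lambda$-Lipschitz functions. So there is a $\Lambda$-Lipschitz $h$ with
\[
(O\Pi_Uf)(x)=h_W(x):=h\big(Wx,\norm{x-W^\top Wx}\big),
\]
where $W$ is now written as a $p\times d$ matrix with orthonormal rows. For $\rho\le1$, these matrices have a $\rho$-net of size at most $(3/\rho)^{pd}$ in operator norm. If $\norm{W-W'}_\op\le\rho$, then $\norm{h_W-h_{W'}}\le3\Lambda\rho\sqrt d$. The information $I_n$ is at most the mean divergence from the law of $\cD_n$ given $O$ to any fixed law. Choosing the uniform mixture of the data laws of the $h_{W'}$ in the net, we get
\[
I_n\le pd\log(3/\rho)+\frac n{2\Delta}\big(2a_p(f)+18\Lambda^2\rho^2d\,\mathbf 1_{p\ge1}\big).
\]
Take $\rho^2=\min\{1,\Delta/(n\Lambda^2)\}$ and use \eqref{eq:Ilow}. \qed

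\subsection{Proof of Corollary~\ref{cor:scaling}}

Implied constants here depend on $A$ and $s$. Let $\tau=c_0\Delta d/n$. For small $c'$, the integer $p=\lfloor\tau^{-1/(s+1)}\rfloor$ is at most $k$, and $a_p(f)+\tau p\lesssim\tau^{s/(s+1)}$. This bounds $\Phi_n$, which gives the upper bound. It also shows that any minimizer satisfies $p_*\lesssim\tau^{-1/(s+1)}$, so $p_*\le k$ after decreasing $c'$. Theorem~\ref{thm:curve}(ii) gives $R_n\gtrsim(1+p_*)^{-s}\gtrsim\tau^{s/(s+1)}$. \qed

\section{Proof of Theorem~\ref{thm:equiv}}

\emph{Choice of $U$.} Note that $\norm f\le1$, and set $j=p\varepsilon^2$. Start from $U=U_0$. While $e_j(U)>\varepsilon^2$, add a maximizing subspace $V$ to $U$. Each step raises $\norm{\Pi_Uf}^2$ by more than $\varepsilon^2$, so there are at most $\varepsilon^{-2}$ steps. At the end, $\dim U\le2p\le d/2$ and $e_j(U)\le\varepsilon^2$.

Let $\cD_{i}$ be the first $i$ true samples, $f_W=O\Pi_Uf$ and $f_i=\E[Of\mid W,\cD_{i-1}]$. The covariates are independent of $O$, so $I(O;\cD_{i-1}\mid W)\le n\log q$. Since $n/(jd)=\varepsilon^2$, Lemma~\ref{lem:cond} gives
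\begin{equation}\label{eq:pred}
\E\norm{f_i-f_W}^2\le C_q\,\varepsilon^2\qquad(i\le n).
\end{equation}
Given $W$, the whole design and the earlier labels, the $i$th label has law $f_i(x_i)$ in the true model and $f_W(x_i)$ in the $U$-index model.

\emph{Part (i).} By the chain rule, the divergence is $\sum_i\E\,\KL(f_i(x_i)\|f_W(x_i))$. For a random variable $Z\ge0$ with mean $z>0$, Jensen's inequality and $\log(1+u^2)\le u$ give
\[
\E[Z\log(Z/z)]\le z\log\big(1+\operatorname{Var}(Z)/z^2\big)\le\sqrt{\operatorname{Var}(Z)} .
\]
Conditionally on $(W,x_i)$, the mean of $f_i(x_i)$ is $f_W(x_i)$. Apply the last bound to each of the $q$ coordinates; those with mean zero contribute nothing. By Cauchy--Schwarz and \eqref{eq:pred}, each term of the sum is at most $C_q\varepsilon$.

\emph{Part (ii).} Draw $W$ and $X=X'$. Then draw the pairs $(y_i,y_i')$ in order, each from a maximal coupling of $f_i(x_i)$ and $f_W(x_i)$. Both sequences have the right law, and $\Prob(y_i\ne y_i')\le C_q\varepsilon$ by \eqref{eq:pred}.

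\emph{Part (iii).} Write $x_i=Wz_i+r_iu_i$, with $z_i\in U$, $r_i\ge0$ and $u_i$ a unit vector orthogonal to $OU$. Since $\Pi_Uf$ is the conditional expectation of $f$ given $(z,r)$, the collection $(W,(z_i,r_i,y_i)_{i\le n})$ has the same law in both models. Use one copy of it for both.

Given this collection, the directions $u_i'$ of the $U$-index model are independent and uniform on a sphere $\mathbb S^{m-1}$, where $m=d-\dim U\ge d/2$. By (i) and the chain rule, the conditional law of $(u_i)_{i\le n}$ has mean divergence at most $C_q\varepsilon n$ from this product measure. A product of such spheres has Ricci curvature $m-2$, so it satisfies Talagrand's transport inequality $\mathcal W_2^2\le2\KL/(m-2)$ \cite{OV}. This gives a coupling with $\E\sum_i\norm{u_i-u_i'}^2\le C_q\varepsilon n/d$. Finally,
\[
\norm{X-X'}_F^2=\sum_ir_i^2\norm{u_i-u_i'}^2\le4d\sum_i\norm{u_i-u_i'}^2+4\sum_ir_i^2\mathbf 1_{r_i^2>4d}.
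\]
The last sum has mean at most $Cne^{-cd}$. This is at most $C\varepsilon n$, because $\varepsilon\ge d^{-1/2}$. \qed

\section{Proof of Theorem~\ref{thm:alpha}}\label{app:alpha}

For a family $\Gamma$ of symmetric matrices indexed by the label, write $\chi(\Gamma)=\norm{\E_y[\Gamma(y)\otimes\Gamma(y)]}_\op$. Compressing all the $\Gamma(y)$ to a subspace does not increase $\chi$. Since $\pm2A\otimes A\preceq A^2\otimes I+I\otimes A^2$ for symmetric $A$, we also have
\begin{equation}\label{eq:chi}
\chi(\Gamma)\le\norm{\E_y[\Gamma(y)^2]}_\op .
\end{equation}
For symmetric $A$, $\operatorname{Var}(x^\top Ax)=2\norm A_F^2$. Cauchy--Schwarz then gives $\norm{\Gamma_d(y)}_F^2\le2/\pi(y)$, so $\operatorname{tr}\Xi_d\le2q$. If $P_k$ projects onto the first $k$ coordinates, it follows that $\norm{\Gamma_d(y)(I-P_k)}_\op^2\le2q/(k\pi(y))$ for all $d$. Let $\Gamma^{(k)}(y)$ be the limit of the leading $k\times k$ block of $\Gamma_d(y)$. The last bound shows that the limit \eqref{eq:alphac} exists and equals $\lim_k\chi(\Gamma^{(k)})$.

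\subsection{The result for a fixed link}

We use \cite[Theorems 1.3, 1.4 and 1.10]{KMP} in the following form. Suppose that the label depends on $x$ only through $r$ coordinates $z$, by a link that does not depend on $d$. Let $\pi$ be its law and $\Gamma(y)=\E[zz^\top\mid y]-I_r$. Then, as $n/d\to\alpha$:
\begin{itemize}[leftmargin=*]
\item $\lambda_{\max}(M)$ converges in probability to a number $\vartheta(T,\pi,\Gamma,\alpha)\ge\lambda_+(T,\pi,\alpha)$;
\item if $\alpha\chi(\Gamma)<1$, then $\vartheta=\lambda_+$ for every $T$;
\item if $\alpha\chi(\Gamma)>1$, then $\vartheta>\lambda_+$ for a map $T$ constructed from $(\pi,\Gamma)$.
\end{itemize}
Their hypothesis that $\Gamma(y)+I_r$ is uniformly positive definite is automatic with finitely many labels. They also exclude $\Gamma\equiv0$. In that case we may compute $\vartheta$ with labels independent of $x$. Such data arise by deleting the relevant coordinate from a single-index model with the same $\pi$ and a small non-zero $\Gamma$. Deleting coordinates compresses $M$ and cannot raise $\lambda_{\max}$, so again $\vartheta=\lambda_+$.

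\subsection{Reduction to a fixed link}

\begin{lemma}\label{lem:fixed}
Consider any targets with a fixed label law $\pi$ of full support, and let $n/d\to\alpha$. Fix $T$, $k\ge1$ and $\zeta>0$. Every subsequence has a further subsequence along which
\[
\limsup\ \Prob\big(|\lambda_{\max}(M)-\vartheta(T,\pi,\bar\Gamma,\alpha)|>\zeta\big)\le\zeta .
\]
Here $\bar\Gamma$ comes from a fixed link, and is the limit of the compressions of $\Gamma_d$ to subspaces of a fixed dimension, in orthonormal bases that begin with the first $k$ coordinate vectors.
\end{lemma}

\begin{proof}
The law of the spectrum of $M$ does not depend on $O$, so take $O\sim\haar$. For two designs with the same labels,
\begin{equation}\label{eq:pert}
\norm{M(X)-M(X')}_\op\le\max_y\norm{T(y)}_\op\,\norm{X-X'}_\op\big(\norm X_\op+\norm{X'}_\op\big)/n .
\end{equation}
All designs below are standard Gaussian matrices, so their operator norms are $O(\sqrt n)$ with probability tending to one. We change the design three times and never change the labels.

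First, apply Theorem~\ref{thm:equiv}(iii), with $U_0$ spanned by the first $k$ coordinates and $p$ a large constant. By Markov's inequality and \eqref{eq:pert}, passing to the $U$-index data moves $\lambda_{\max}$ by at most $\zeta/2$, with probability at least $1-\zeta$ for large $d$. Pass to a subsequence on which $r=\dim U$ is constant. In suitable coordinates the rows are now $(z_i,r_iu_i)$, with $z_i\in\R^r$. The triples $(z_i,r_i,y_i)$ are i.i.d., and the $u_i$ are i.i.d.\ uniform and independent of them.

Second, replace each $r_i$ by an independent copy $\tilde r_i$. The vectors $\tilde r_iu_i$ form a Gaussian matrix that is independent of $(z_i,y_i)_{i\le n}$. Since $\max_i|r_i/\tilde r_i-1|\to0$ in probability, the design moves by $o(\sqrt n)$ in operator norm.

Third, the law of $(z_i,y_i)$ has marginals $\mathcal N(0,I_r)$ and $\pi$. Along a further subsequence it converges weakly to a law with the same marginals, which defines a fixed link. Second moments are uniformly integrable, so each conditional law of $z$ given $y$ converges in the quadratic Wasserstein distance. We may therefore replace $z_i$ by $\bar z_i$, independently for each sample, so that $(\bar z_i,y_i)$ has the limiting law and $\E\norm{z_i-\bar z_i}^2\to0$. The design again moves by $o(\sqrt n)$.

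The resulting data follow a fixed link whose matrices $\bar\Gamma(y)$ are as stated. We conclude by \eqref{eq:pert} and the result of \cite{KMP}.
\end{proof}

\subsection{Conclusion}

\emph{Part (i).} Suppose only that $\alpha\limsup_d\chi(\Gamma_d)<1$. Every $\bar\Gamma$ in Lemma~\ref{lem:fixed} then has $\alpha\chi(\bar\Gamma)<1$, so $\vartheta=\lambda_+$. Since $\zeta$ and the initial subsequence are arbitrary, $\lambda_{\max}(M)\to\lambda_+$ in probability.

\emph{Part (ii).} Choose $k$ with $\alpha\chi(\Gamma^{(k)})>1$. The matrices $\Gamma^{(k)}$ come from a fixed link, namely any subsequential limit of the joint law of the label and the first $k$ coordinates. So there is $T$ with $\vartheta_0:=\vartheta(T,\pi,\Gamma^{(k)},\alpha)>\lambda_+$. Every $\bar\Gamma$ in Lemma~\ref{lem:fixed} has $\Gamma^{(k)}$ as its leading block. Deleting its other $r-k$ coordinates shows that $\vartheta(T,\pi,\bar\Gamma,\alpha)\ge\vartheta_0$. Hence $\lambda_{\max}(M)\ge\vartheta_0-o(1)$ in probability.

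Now project the covariates onto $E_d^\perp$. This gives a sequence of targets in dimension $d-O(1)$ with the same label law. Their matrices $\Gamma$ are the compressions of $\Gamma_d$, so $\chi\le1/(2\alpha)$ by \eqref{eq:chi} and the definition of $E_d$. By the proof of part (i), the compression of $M$ to $\R^\ell\otimes E_d^\perp$ has top eigenvalue $\lambda_++o(1)$. Write $\psi=\psi_1+\psi_2$, with $\psi_1\in\R^\ell\otimes E_d$ and $\psi_2\in\R^\ell\otimes E_d^\perp$. Then
\[
\vartheta_0-o(1)\le\psi^\top M\psi\le\lambda_+\norm{\psi_2}^2+3\norm M_\op\norm{\psi_1}+o(1)
\le\lambda_++\big(|\lambda_+|+3\norm M_\op\big)\norm{\psi_1}+o(1).
\]
Since $\norm M_\op$ is bounded with probability tending to one, $\norm{\psi_1}$ is bounded away from zero. \qed

\section{Explicit results for two-layer networks}\label{app:examples}

Let $f=\sum_{j\le d}b_j\varphi(x_j)$ as in the main text. Let $c_l$ be the coefficients of $\varphi$ in the orthonormal Hermite basis; they vanish for even $l$. We claim that, for integers $p,k\ge0$ with $p+k\le d-2$,
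\begin{equation}\label{eq:profile}
\sum_{l\ge3}c_l^2\Big(\sum_{j>k}b_j^2-l\,p\,b_{k+1}^2\Big)_+\ \le\ a_p(f)\ \le\ \sum_{j>p}b_j^2 .
\end{equation}
The upper bound follows by keeping the first $p$ neurons.

For the lower bound, enlarge a given $U$ of dimension at most $p$ by the first $k$ coordinate vectors $e_1,\dots,e_k$. This can only lower $\norm{f-\Pi_Uf}$. Let $P$ project onto the complement of the enlarged $U$. The $l$th Wiener chaos is a subrepresentation of $L^2(\gamma)$, isometric to the symmetric tensors of order $l$, and the component of $f$ in it is $c_l\sum_jb_je_j^{\otimes l}$. For odd $l$, the symmetric tensors on $U^\perp$ contain no non-zero $G_U$-invariant vector, because a radial polynomial is even. This chaos therefore contributes at least $c_l^2\norm{P^{\otimes l}t}^2$ to $\norm{f-\Pi_Uf}^2$, where $t=\sum_{j>k}b_je_j^{\otimes l}$. For $l\ge3$,
\[
\norm{P^{\otimes l}t}^2\ge\norm t^2-l\sum_{j>k}b_j^2\norm{(I-P)e_j}^2\ge\sum_{j>k}b_j^2-l\,p\,b_{k+1}^2 ,
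\]
since $\sum_{j>k}\norm{(I-P)e_j}^2\le p$. This proves \eqref{eq:profile}. The same lower bound holds for the non-linear part $f_{\ge3}$ of $f$.

For a committee of growing width $k$, apply \eqref{eq:profile} with no coordinates added. It gives $a_p(f_{\ge3})\ge\sum_{l\ge3}c_l^2(1-lp/k)_+$, which tends to $\norm{f_{\ge3}}^2$ when $p=o(k)$. The data carry at most $n/(2\Delta)$ nats. If $n=o(kd)$, apply Corollary~\ref{cor:info}(ii) to $f_{\ge3}$ with $1+n/d\ll p\ll k$. It shows that no estimator of $Of_{\ge3}$ asymptotically improves on the zero function.

For $b_j^2=j^{-1-s}$, fix $l\ge3$ with $c_l\ne0$ and take $k=\lceil2^{2+s}lp\rceil$ in \eqref{eq:profile}. If $2k+2\le d$, then $\sum_{j>k}b_j^2\ge2^{-1-s}(k+1)^{-s}$, and $l\,p\,b_{k+1}^2$ is at most half of this. So $a_p(f)\asymp(1+p)^{-s}$ for all $p$ up to a constant multiple of $d$, with constants depending only on $s$ and $\varphi$.

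\end{document}
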